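# Reconstructing Past Communities in Autoregressive Multilayer Stochastic Block Models: A Lyapunov Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edges of an autoregressive network can outlive the communities that created them, so the first observed snapshot carries information about times that were never observed. We ask how far back the communities can be reconstructed. We answer this for the autoregressive multilayer stochastic block model with Markov memberships and community-dependent edge persistence. Each node has its own horizon, determined by its history. A nearly linear-time algorithm reaches it up to $O(\log\log n)$ steps for almost all nodes, and no estimator gets further. When degrees are of order $N=n^\beta$, the optimal misclassification rate rises from zero to that of guessing at lag $\gamma^{-1}\log N$, where $\gamma$ is given by a Lyapunov exponent of random matrix products. Outside degenerate cases, the transition has a Gaussian profile of width $\sqrt{\log N}$. Exact recovery has a second sharp horizon, given by a large-deviation formula. The best single layer determines the first horizon, whereas layers can cooperate in the second.

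## 1 Introduction

Records of a dynamic network usually begin long after the network was formed. Some edges in the first snapshot are therefore old, and were created when their endpoints belonged to other communities. A trade link, for example, may survive the bloc in which it was formed.

Wang, Xu and Yu (2026) model such persistence with the first-order autoregressive multilayer stochastic block model, or AR(1)-MSBM. Their Appendix B allows memberships to change over time. Their likelihood conditions on the initial snapshot $\mathbf A^0$, and they estimate communities at later times. We ask the opposite question: *for how long before the record begins does $\mathbf A^0$ determine the communities?*

There are three difficulties. First, edges are undated, so a snapshot superposes infinitely many partitions. Second, the lifetime of an edge depends on the communities of its endpoints. Evidence about a node's remote past may then be confined to a small, unknown set of partners. Third, errors about the recent past can swamp the exponentially weaker signal from the remote past.

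We show that about $\gamma^{-1}\log N$ successive partitions can nevertheless be reconstructed, and that this constant is optimal.

### 1.1 Related literature

**Autoregressive and dynamic block models.** Jiang, Li and Yao (2023) introduced the single-layer autoregressive block model. Avrachenkov, Dreveton and Leskelä (2020) and Martin et al. (2026) recover fixed communities from temporally dependent edges. Ghasemian et al. (2016) and Matias and Miele (2017) study Markov memberships with conditionally independent snapshots. These works concern communities at observed times.

**Inference about the past.** The closest work is by Barucca, Lillo, Mazzarisi and Tantari (2018). They consider a bounded-degree planted partition model in which all pairs have the same persistence. By treating a snapshot as a static block model, they find that clustering it can return a partition closer to a past one than to the present one. The observation that a snapshot reflects past communities is theirs. They do not separate the superposed partitions or determine how many can be recovered. Network archaeology (Navlakha and Kingsford, 2011; Young et al., 2019) also works from one snapshot, but aims at the order in which a graph grew.

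**Tools.** Our decoder uses the invariant $\sigma$-algebra behind colour refinement of graphons (Grebík and Rocha, 2022). It also uses a Stone–Weierstrass argument of the kind developed for graph neural networks (Keriven, Bietti and Vaiter, 2021). Reducing a lower bound to a single node is standard (Zhang and Zhou, 2016). Limit theorems for products of positive random matrices go back to Furstenberg and Kesten (1960).

### 1.2 List of contributions

Firstly, we identify the horizon of an individual node. Our algorithm nearly attains it and, with high probability, reports no incorrect label (Theorem 1). The matching lower bound holds even when all other histories are revealed (Proposition 2).

Secondly, we determine the optimal misclassification rate as a function of the lag, including its profile in the critical window (Theorem 3). We also determine the sharp horizon for exact recovery (Theorem 4). Both results hold for any fixed numbers of communities and layers and for almost all parameter values, without assortativity.

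Thirdly, we remove the assumption that the present labels are known. In dense symmetric models one unlabelled snapshot suffices (Proposition 5). In general dense models with persistent memberships three snapshots suffice, even with unknown parameters (Proposition 6).

### 1.3 Notation and organization

Let $[K]=\{1,\dots,K\}$. The space $\Omega=[K]^{\{0,1,\dots\}}$ carries the product topology and the left shift $S$. For a finite word $u$, the cylinder $[u]$ is the set of sequences beginning with $u$. We write $\Phi$ for the standard normal distribution function. The constants $C,c_0>0$ may change between occurrences and depend only on the fixed parameters of the model and the algorithm. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

Section 2 gives the model, the algorithm and the main results. Section 3 treats unknown labels and parameters, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the appendices.

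## 2 Optimal reconstruction of past memberships

**Definition 1 (AR(1)-MSBM with Markov memberships).** Fix $K\ge2$, $L\ge1$ and $\beta\in(0,1]$, and put $N=n^\beta$ and $\alpha=N/n$.

The memberships $(z_i^t)_{t\in\mathbb Z}$, $i\in[n]$, are independent stationary Markov chains on $[K]$ with marginal law $\pi$. Their backward transition matrix $P_{ab}=\mathbb P(z_i^{t-1}=b\mid z_i^t=a)$ has positive entries.

For $l\in[L]$, let $W_l,M_l,\rho_l$ be symmetric $K\times K$ matrices with positive entries satisfying $W_l(a,b)+M_l(a,b)+\rho_l(a,b)=1$. For $i<j$ and $t\in\mathbb Z$,
$$\mathbf A^t_{ijl}=\mathbf A^{t-1}_{ijl}\,1\{\mathbf E^t_{ijl}=0\}+1\{\mathbf E^t_{ijl}=1\}.$$
Given the memberships, the $\mathbf E^t_{ijl}$ are independent. They equal $1$ with probability $\alpha W_l(z_i^t,z_j^t)$, equal $0$ with probability $\rho_l(z_i^t,z_j^t)$, and equal $-1$ otherwise.

For $\beta=1$, this is the edge mechanism of Wang, Xu and Yu (2026, Appendix B), with constant formation probabilities $W_l$ and dissolution probabilities $M_l$. Smaller $\beta$ gives sparser networks with the same *persistence* $\rho_l$. We write $\underline\rho>0$ and $\bar\rho<1$ for the smallest and largest entries of the $\rho_l$.

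The *history* of node $i$ is $x^i=(z_i^0,z_i^{-1},\dots)\in\Omega$. Histories are independent with a common Markov law $\mu$. Let $\mu_b$ be the law of $Sx$ given $x_0=b$. Define
$$R_{k,l}(x,y)=\prod_{u<k}\rho_l(x_u,y_u),\qquad F_{k,l}(x,y)=\sum_{u<k}W_l(x_u,y_u)R_{u,l}(x,y),\qquad F_l=\lim_{k\to\infty}F_{k,l}.$$
An edge is present exactly when its latest nonzero $\mathbf E^t_{ijl}$ equals $1$. Given the histories, the $\mathbf A^0_{ijl}$ are therefore independent Bernoulli variables with means $\alpha F_l(x^i,x^j)$. The kernel $F_l$ is continuous, is bounded away from $0$ and $1$, and satisfies
$$F_l(x,y)=F_{k,l}(x,y)+R_{k,l}(x,y)\,F_l(S^kx,S^ky).\tag{1}$$

In this section the parameters and the present labels $z^0$ are known. The algorithm sees only $(\mathbf A^0,z^0)$. The lower bounds allow the whole *record* $(\mathbf A^t,z^t)_{t\ge0}$.

### 2.1 A backward decoding algorithm

Suppose that the first $k$ symbols of the histories are known. By (1), subtracting $\alpha F_{k,l}$ leaves the original problem for the tails $\xi^i=S^kx^i$. The pair $(i,j)$ is now observed with signal-to-noise ratio of order
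$$w_{k,l}(i,j)=\alpha R_{k,l}(x^i,x^j)^2,\qquad w_{k,l}(i,i)=0.$$
These weights can be very uneven, and the graph they define need not be an expander. We therefore decode using only weighted neighbourhood averages.

**Programs.** Let $T_{l,b}f(x)=\int F_l(x,y)f(y)\,\mu_b(dy)$. A *program* for layer $l$ is a finite list of functions on $\Omega$. Each is a polynomial in earlier ones (possibly a constant), or is $T_{l,b}$ applied to an earlier one. We call the latter an *integral step*.

A *library with $r\ge0$ rounds* consists of integers $m_0\ge\dots\ge m_r=1$ and a program $(p,l)$ for each $0\le p\le r$ and $l\in[L]$, with the following properties.

- Program $(0,l)$ has no inputs.
- For $p\ge1$, program $(p,l)$ applies the $T_{l,b}$ to the inputs $1_{[u]}$, $u\in[K]^{m_{p-1}}$, and then takes polynomials in the results.
- For each $v\in[K]^{m_p}$, program $(p,l)$ has an output within $1/4$ of $1_{[v]}$ in supremum norm.

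Libraries do not depend on $n$. Lemma 8 shows that they exist.

**Empirical integral steps.** Give each pair of nodes an independent mark, uniform over the integral steps of the library. Suppose that estimates $\hat f(j)$ of $f(\xi^j)$ are available on a source set $U$. At lag $k$, we estimate $T_{l,b}f(\xi^i)$ by
$$\frac{\sum_{j\in\mathcal N}R_{k,l}(x^i,x^j)\{\mathbf A^0_{ijl}-\alpha F_{k,l}(x^i,x^j)\}\hat f(j)}{\sum_{j\in\mathcal N}w_{k,l}(i,j)},\tag{2}$$
with $0/0=0$. Here $\mathcal N$ consists of those $j\in U\setminus\{i\}$ for which $x^j_{k-1}=b$ and $\{i,j\}$ carries the mark of this step.

**Cores.** Put $D=\log^2n$. The *core* of a weighted graph is the largest set in which every node has total weight at least $D$ to the set. It is found by repeatedly deleting nodes that fail this condition.

> **Algorithm 1 (backward decoding).**
>
> **Input:** $\mathbf A^0$, $z^0$, the parameters and a library with $r$ rounds.
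>
> **Initialize:** $\mathcal U_0=[n]$ and $\hat x^i_0=z_i^0$. Weights and formula (2) are evaluated at the decoded symbols. Ties are broken by a fixed rule.
>
> **For** $k=1,2,\dots$, while $\mathcal U_{k-1}\neq\emptyset$, working only with nodes in $\mathcal U_{k-1}$:
>
> **Stage I: Selection.** Let $\mathcal C_{k,l}$ be the core of $w_{k-1,l}$, and let $U_{k,0}=\bigcup_l\mathcal C_{k,l}$. For $p=1,\dots,r$, form $U_{k,p}$ by adding to $U_{k,p-1}$ every node whose $w_{k-1,l}$-weight to $U_{k,p-1}$ is at least $D$ for some $l$. Put $\mathcal U_k=U_{k,r}$.
>
> **Stage II: Decoding the cores.** For each $l$, run program $(0,l)$ on $\mathcal C_{k,l}$ with source set $\mathcal C_{k,l}$. Assign to each node the word with the largest output.
>
> **Stage III: Propagation.** For $p=1,\dots,r$, run program $(p,l)$ at each node added in round $p$, where $l$ is a layer through which it was added. Use the source set $U_{k,p-1}$ and the words already assigned there. Assign the word with the largest output. Finally, let $\hat x^i_k$ be the first symbol of the word of $i\in\mathcal U_k$.
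>
> **Output:** $\hat\tau_i=\max\{k:i\in\mathcal U_k\}$ and $\hat x^i_1,\dots,\hat x^i_{\hat\tau_i}$ for each $i$.

The algorithm stops once $N\bar\rho^{2(k-1)}<D$. Each lag takes $O(n^2)$ arithmetic operations, so the total cost is $O(n^2\log n)$.

### 2.2 Theoretical guarantees of Algorithm 1

**Assumption 1.** The matrix $P$ is invertible, and each layer $l$ satisfies one of the following.

(i) The matrix $\rho_l$ is invertible, and no row of the entrywise ratio $W_l/(W_l+M_l)$ is constant.

(ii) All entries of $\rho_l$ are equal, and $W_lm$ is not a constant vector for any $m\ne0$ with $\sum_am_a=0$.

Assumption 1 holds for Lebesgue-almost all parameters. Some such condition is necessary. If $W_l/(W_l+M_l)$ is constant, as in the stationary Scenario II of Wang, Xu and Yu (2026), then $F_l$ is constant and the layer says nothing about the past.

Let $\Gamma_{a,l}=\operatorname{diag}(\rho_l(a,1)^2,\dots,\rho_l(a,K)^2)$, and define
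$$q_{k,l}(x)=\int R_{k,l}(x,y)^2\mu(dy)=\pi^\top(\Gamma_{x_0,l}P)\cdots(\Gamma_{x_{k-1},l}P)\mathbf 1,\qquad q_k=\sum_{l=1}^Lq_{k,l}.\tag{3}$$
The *horizon* of node $i$ is
$$\tau_i=\min\{k:Nq_k(x^i)\le1\}.$$
Since $q_{k+1}\le\bar\rho^2q_k$, we have $1\le\tau_i\le C\log n$.

**Theorem 1.** *Suppose that Assumption 1 holds, and fix $r\ge0$. For all large $n$, every label reported by Algorithm 1 is correct with probability at least $1-e^{-c_0\log^2n}$. Moreover, for every node $i$ and integer $h\ge1$,*
$$\mathbb P(\hat\tau_i<\tau_i-h)\le C\bar\rho^{2h}\log^3n+e^{-c_0\log^2n}.$$

Thus w.h.p. all but $o(n)$ nodes are decoded without error up to lag $\tau_i-O(\log\log n)$.

#### 2.2.1 A lower bound for each node

Write $\pi_{\max}=\max_a\pi_a$, the success probability of guessing the most common label.

**Proposition 2.** *Let $\hat z$ be any estimator based on the record and on the complete histories of all nodes other than $i$. For all integers $k,h\ge1$,*
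$$\mathbb P(\hat z=z_i^{-k},\ \tau_i\le k-2h)\le\pi_{\max}\,\mathbb P(\tau_i\le k-2h)+Ce^{-c_0h}.$$

#### 2.2.2 Sharp horizons for community recovery

The product in (3) has a Lyapunov exponent. By Lemma 11, there are constants $\gamma_l>0$ and $\sigma_l\ge0$ such that, for $x\sim\mu$,
$$-\frac{\log q_{k,l}(x)}k\to\gamma_l\quad\text{a.s.},\qquad\frac{\log q_{k,l}(x)+k\gamma_l}{\sqrt k}\Rightarrow\mathcal N(0,\sigma_l^2).\tag{4}$$
Put $\gamma=\min_l\gamma_l$. Define the optimal misclassification rate at lag $k$ by
$$\mathrm{Err}_n(k)=\inf_{\hat z}\frac1n\sum_{i=1}^n\mathbb P(\hat z_i\ne z_i^{-k}),$$
where the infimum is over estimators based on the record.

**Theorem 3.** *Suppose that Assumption 1 holds.*

1. *If $k/\log N\to c$, then $\mathrm{Err}_n(k)\to0$ when $c<1/\gamma$, and $\mathrm{Err}_n(k)\to1-\pi_{\max}$ when $c>1/\gamma$.*
2. *Suppose that a unique layer $l$ attains $\gamma$, and that $\sigma=\sigma_l>0$. For fixed $u\in\mathbb R$,*
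$$k=\frac{\log N}{\gamma}+(u+o(1))\frac{\sigma\sqrt{\log N}}{\gamma^{3/2}}\quad\Longrightarrow\quad\mathrm{Err}_n(k)\to(1-\pi_{\max})\Phi(u).$$

*Algorithm 1 attains these limits when each unreported label is replaced by a mode of $\pi$.*

Exact recovery is limited by the nodes whose histories are forgotten fastest. For $s\ge0$, let
$$\Lambda(s)=\lim_{k\to\infty}\frac1k\log\int q_k^{-s}\,d\mu,\qquad c_{\rm ex}=\sup_{s>0}\frac{\beta s-1}{\Lambda(s)}.\tag{5}$$

**Theorem 4.** *Suppose that Assumption 1 holds and that $k/\log n\to c\in(0,\infty)$.*

1. *If $c<c_{\rm ex}$, then Algorithm 1 with a sufficiently large fixed $r$ recovers all of $z^{-1},\dots,z^{-k}$ exactly, w.h.p.*
2. *If $c>c_{\rm ex}$, then every estimator based on the record satisfies $\mathbb P(\hat z=z^{-k})\to0$.*

By Lemma 11, $\Lambda(s)/s$ is nondecreasing and at least $\gamma$. Hence $c_{\rm ex}\le\beta/\gamma$, with equality exactly when $\Lambda(s)=\gamma s$ for all $s$. Otherwise there are order $\log n$ lags at which almost every node can be recovered but exact recovery is impossible.

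## 3 Reconstruction without the present labels

In this section $\beta=1$, which is the dense setting of Wang, Xu and Yu (2026). Recovery is understood up to one permutation of $[K]$, common to all nodes and times.

**Proposition 5.** *Let $P=\eta I+(1-\eta)\mathbf 1\mathbf 1^\top/K$ with $0<\eta<1$. Suppose that, in each layer, $W_l(a,b)$ and $M_l(a,b)$ depend only on whether $a=b$, and that $W_l/(W_l+M_l)$ is not constant. With known parameters, the guarantees of Theorems 3 and 4 are attained in polynomial time from $\mathbf A^0$ alone.*

**Proposition 6.** *Suppose that Assumption 1 holds and that $P_{aa}>1/2$ for all $a$. The guarantees of Theorems 3 and 4 are attained in polynomial time from $\mathbf A^0,\mathbf A^1,\mathbf A^2$, without knowing any labels or the matrices $P,W_l,M_l$.*

## 4 Examples

**Example I: Uniform persistence.** If $L=1$ and all persistence probabilities equal $\rho$, then $q_k=\rho^{2k}$. All nodes have the same horizon, and both thresholds are $\log N/\{2\log(1/\rho)\}$. The Gaussian window and the separation of the two horizons are thus effects of community-dependent persistence.

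**Example II: Durable ties within communities.** Let $K=2$ and $L=1$, and let nodes switch community with probability $\theta<1/2$. Let the persistence be $\rho_{\rm in}$ within communities and $\rho_{\rm out}$ between them. Changing one symbol changes the measure of a cylinder by a factor of at most $\theta^{-2}$. Hence
$$1\le\frac{q_k(x)}{\rho_{\rm in}^{2k}\,\mu[x_0\cdots x_{k-1}]}\le\Big(1+\frac{\rho_{\rm out}^2}{\theta^2\rho_{\rm in}^2}\Big)^k.$$
As $\rho_{\rm out}\to0$, it follows that
$$\gamma\to2\log\frac1{\rho_{\rm in}}+H(\theta),\qquad c_{\rm ex}\to\frac{\beta}{2\log(1/\rho_{\rm in})+\log(1/\theta)},$$
where $H$ is the binary entropy in nats. The entropy appears because only nodes with the same history retain evidence about each other. For small $\rho_{\rm out}$, constant and alternating histories have different decay rates, so $\sigma>0$ by Lemma 11.

Take $\beta=1$, $\rho_{\rm in}=0.9$ and $\theta=0.1$. In this limit the horizons are $1.87\log n$ for almost all nodes and $0.40\log n$ for all nodes. Two simpler calculations give wrong answers. The decay of a typical pair suggests a coefficient tending to zero, while the average signal $\int q_k\,d\mu$ suggests $2.44\log n$.

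**Example III: Cooperating layers.** Let $K=L=2$, and first let every entry of $P$ equal $1/2$. Suppose that $\sum_b\rho_1(a,b)^2/2$ equals $u$ for $a=1$ and $v\ne u$ for $a=2$. Let layer 2 be layer 1 with the labels exchanged.

Then $\gamma_1=\gamma_2=\frac12\log(1/uv)$. Either layer alone has $\Lambda(s)=\log\{(u^{-s}+v^{-s})/2\}>\gamma s$, so $c_{\rm ex}<\beta/\gamma$. Together they satisfy $q_k\ge2(uv)^{k/2}$ for every history, so $c_{\rm ex}=\beta/\gamma$.

Perturbing the entries of $P$ and $\pi$ by factors $e^{\pm\epsilon}$ changes $\Lambda(s)$ by at most $\epsilon(1+s)$. For nearby symmetric invertible $P$, the second layer therefore strictly extends the exact horizon while leaving $\gamma$ unchanged.

## 5 Discussion

One snapshot of an autoregressive network determines logarithmically many past partitions, with a constant set by the products in (3).

Several limitations remain. Firstly, libraries are obtained by a density argument, and we do not bound their size in terms of the parameters. We have not implemented the algorithm. Secondly, $K$ and $L$ are fixed and degrees are polynomial in $n$, so the bounded-degree setting of Barucca et al. (2018) is not covered. Lastly, outside Proposition 5 we do not determine when one unlabelled snapshot identifies the present partition.

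# Appendices

## A Technical details for results in Section 2

We use Chernoff's bound in the following form. A sum of independent $[0,1]$-valued variables with mean $m$ is below $m/2$ with probability at most $e^{-m/8}$. We write $P_{\min}=\min_{a,b}P_{ab}$ and $d_k(i)=\sum_{l,j}w_{k,l}(i,j)$.

### A.1 Additional results

In Lemmas 7 and 8 we fix a layer and drop its index. The operator $Tf(x)=\int F(x,y)f(y)\mu(dy)$ is self-adjoint on $L^2(\mu)$. Each $Tf$ is continuous and $\mu$ has full support, so $Tf=0$ almost everywhere implies $Tf=0$ everywhere. Put $\chi_a=1_{[a]}$.

**Lemma 7.** *Suppose that Assumption 1 holds.*

*(a) If $g\in L^2(\mu)$ has mean zero and $Tg=0$, then $\int g\chi_a\,d\mu=0$ for all $a$.*

*(b) If $F(x,\cdot)=F(x',\cdot)$, then $x=x'$.*

*Proof.* **Step 1: (a) under condition (ii).** Put $m_k(a)=\int g(y)1\{y_k=a\}\,d\mu$. Then $0=Tg(x)=\sum_k\rho^k(Wm_k)(x_k)$. Varying $x_0$ shows that $Wm_0$ is constant. Since the entries of $m_0$ sum to zero, $m_0=0$.

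**Step 2: (a) under condition (i).** We show that $g=0$. For a word $u$ of length $k$, define the finite signed measure $\nu_u(E)=\int_{[u]}g(y)1\{S^ky\in E\}\,d\mu$. Let $m_u$ be its total mass, and let $\psi_u(x)=\int F(x,y)\nu_u(dy)$. By (1),
$$\psi_u(ax)=\sum_b\{W(a,b)m_{ub}+\rho(a,b)\psi_{ub}(x)\},\qquad a\in[K],\ x\in\Omega.\tag{6}$$
For the empty word, $\psi_u=0$. As $\rho$ is invertible, (6) shows by induction that every $\psi_u$ is constant. Integrating the symmetric kernel $F$ against $\nu_u\otimes\nu_v$ then gives $\psi_um_v=\psi_vm_u$.

Suppose that $g\neq0$. Then some $m_v\ne0$, so there is a number $\lambda$ with $\psi_u=\lambda m_u$ for all $u$. Put $B=W-\lambda(W+M)$, which is nonzero by (i). Since $m_u=\sum_bm_{ub}$, equation (6) becomes $\sum_bB(a,b)m_{ub}=0$.

Let $\mathcal F_k=\sigma(y_0,\dots,y_{k-1})$ and $g_k=\mathbb E(g\mid\mathcal F_k)$. The last identity says that $\mathbb E\{B(a,y_k)g\mid\mathcal F_k\}=0$. By martingale convergence,
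$$g_k\cdot(BP^\top)(a,y_{k-1})=-\mathbb E\{B(a,y_k)(g-g_k)\mid\mathcal F_k\}\to0\quad\text{in }L^2.$$
Because $P$ is invertible, some entry $(BP^\top)(a,b)$ is nonzero. Hence $g_k1\{y_{k-1}=b\}\to0$ in $L^2$, and the same holds with $g_{k-1}$ in place of $g_k$. But
$$\mathbb E\big[g_{k-1}^21\{y_{k-1}=b\}\big]\ge P_{\min}\,\mathbb Eg_{k-1}^2\to P_{\min}\,\mathbb Eg^2>0,$$
a contradiction.

**Step 3: (b).** Suppose that $x\ne x'$. By (1) we may remove their common prefix, so assume $x_0=a\ne a'=x_0'$. For all $b$ and $y$,
$$\rho(a,b)F(Sx,y)-\rho(a',b)F(Sx',y)=W(a',b)-W(a,b).$$
Under (ii) the left side does not depend on $b$. Thus $W(e_a-e_{a'})$ is constant, which is excluded.

Under (i), rows $a$ and $a'$ of $\rho$ are linearly independent. For $v=Sx$, the function $F(v,\cdot)$ is therefore a constant $\lambda$. By (1), $F(Sv,\cdot)$ is also constant, with value $F(Sv,v)=F(v,Sv)=\lambda$. Hence $W(v_0,b)+\lambda\rho(v_0,b)=\lambda$ for all $b$. Row $v_0$ of $W/(W+M)$ is then constant, which is excluded. ∎

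**Lemma 8.** *Under Assumption 1, libraries with any number of rounds exist. This remains true with $1/4$ replaced by any positive tolerance.*

*Proof.* Let $\mathcal A\subset C(\Omega)$ be the smallest algebra that contains the constants and is closed under all $T_b$. It consists of the functions computed by programs without inputs. By the monotone class theorem, its closure in $L^2(\mu)$ is $\mathcal H=L^2(\mathcal G)$, where $\mathcal G=\sigma(\mathcal A)$.

**Step 1: The first symbol.** We have $T_bf=\sum_a(P_{ba}/\pi_a)T(\chi_af)$. Since $P$ is invertible, $T(\chi_af)\in\mathcal A$ for all $f\in\mathcal A$. In particular $T\chi_a\in\mathcal H$ and $T\mathcal H\subset\mathcal H$. Being self-adjoint, $T$ therefore commutes with $\mathbb E(\cdot\mid\mathcal G)$.

The function $g=\chi_a-\mathbb E(\chi_a\mid\mathcal G)$ thus has mean zero and satisfies $Tg=0$. Lemma 7(a) gives $\|g\|_2^2=\langle g,\chi_a\rangle=0$. Hence $\chi_a\in\mathcal H$.

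**Step 2: The other symbols.** By (1),
$$T\{\chi_b\cdot(f\circ S)\}(x)=\pi_b\Big\{W(x_0,b)\int f\,d\mu_b+\rho(x_0,b)\,(T_bf)(Sx)\Big\}.$$
By Step 1, $f\circ S\in\mathcal H$ therefore implies $(T_bf)\circ S\in\mathcal H$. The set $\{f\in\mathcal A:f\circ S\in\mathcal H\}$ is an algebra containing the constants and closed under all $T_b$, so it equals $\mathcal A$. As $S$ preserves $\mu$, we get $\mathcal H\circ S\subset\mathcal H$. All coordinates are therefore $\mathcal G$-measurable up to null sets, and $\mathcal H=L^2(\mu)$.

**Step 3: Uniform approximation.** By Lemma 7(b), the image under $T$ of any dense subspace of $L^2(\mu)$ separates the points of $\Omega$. Apply this first to $\mathcal A$, and then to the span of the cylinder indicators. The Stone–Weierstrass theorem shows that $\mathcal A$ is dense in $C(\Omega)$. Since $T=\sum_b\pi_bT_b$, so are the polynomials in the functions $T_b1_{[u]}$.

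Starting from $m_r=1$, use the second fact to construct programs $(p,l)$ for $p=r,\dots,1$. At each stage choose $m_{p-1}\ge m_p$ at least as large as the lengths of the words used, and split shorter cylinders into cylinders of that length. The first fact then supplies the programs $(0,l)$. ∎

**Lemma 9.** *In a weighted graph on $n$ nodes, the weighted degrees of the nodes outside the core sum to at most $2Dn$. Any set $V$ disjoint from the core has total internal weight at most $D|V|$.*

*Proof.* Order the nodes outside the core by their time of deletion. Each has weight less than $D$ to the later nodes and the core together. Charge each pair to its first deleted endpoint. ∎

**Lemma 10.** *Fix the first $m$ symbols of every history, and the complete histories outside a set $V$. For any two values of the tails $(S^mx^i)_{i\in V}$, the conditional laws of $\mathbf A^0$ differ in total variation by at most $C\{\sum_{i\in V}d_m(i)\}^{1/2}$.*

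*Proof.* Only pairs meeting $V$ are affected. By (1), their means change by at most $\alpha R_{m,l}(x^i,x^j)$. Their variances are at least $c_0\alpha$. Bounding each Kullback–Leibler divergence by the $\chi^2$-divergence gives at most $Cw_{m,l}(i,j)$. Sum these bounds and apply Pinsker's inequality. ∎

**Lemma 11.** *(a) The limits (4) hold. If $\sigma_l=0$, then $\sup_{k,x}|\log q_{k,l}(x)+k\gamma_l|<\infty$.*

*(b) The limit $\Lambda$ in (5) exists, and $\Lambda(s)/s$ is nondecreasing, bounded and at least $\gamma$. For each $\delta>0$ and all large $m$,*
$$\Lambda_m(s):=\frac1m\log\int q_m^{-s}d\mu\ \ge\ \Lambda(s)-\delta(1+s)\qquad\text{for all }s\ge0.$$

*Proof.* (a) Drop $l$, and let $v_k(x)=P\Gamma_{x_1}P\cdots\Gamma_{x_{k-1}}P\mathbf 1$. Since $\pi^\top P=\pi^\top$,
$$g_k(x):=\log\frac{q_k(x)}{q_{k-1}(Sx)}=\log\frac{\pi^\top\Gamma_{x_0}v_k(x)}{\pi^\top v_k(x)}.$$
In Hilbert's projective metric, positive diagonal matrices are isometries. A matrix with positive entries is a strict contraction with bounded image (Birkhoff, 1957). Thus $g_k$ converges uniformly and exponentially fast to a function $g\le2\log\bar\rho<0$. As $g_k$ depends on $k$ symbols, $g$ is Hölder continuous. Telescoping gives
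$$\log q_k(x)=\sum_{u<k}g(S^ux)+O(1),$$
uniformly in $k$ and $x$.

The ergodic theorem gives the first limit, with $\gamma_l=-\int g\,d\mu$. Under a stationary Markov measure with positive transitions, centred ergodic sums of a Hölder function satisfy the central limit theorem. The variance vanishes only if the function equals a constant plus $\phi\circ S-\phi$ for some continuous $\phi$ (Parry and Pollicott, 1990, Chapter 4). This proves (a).

(b) Choose $C_1$ with $C_1^{-1}\le P_{ab}/\pi_b\le C_1$ for all $a,b$. The Markov property gives, in each layer and hence for the sum over layers,
$$q_{k+m}(x)\le C_1q_k(x)q_m(S^kx).\tag{7}$$
Consequently $\int q_{k+m}^{-s}\,d\mu\ge C_1^{-1-s}\int q_k^{-s}d\mu\int q_m^{-s}d\mu$, and Fekete's lemma gives the limit. Jensen's inequality and (a) give $\Lambda(s)\ge\gamma s$.

Since $|\log q_m|\le Cm$, the $\Lambda_m$ are equi-Lipschitz, and so converge uniformly on bounded intervals. The functions $\Lambda_m(s)/s$ are nondecreasing and uniformly bounded. Choose $s_0$ such that $\Lambda(s_0)/s_0$ is within $\delta/2$ of $\sup_s\Lambda(s)/s$. Uniform convergence handles $s\le s_0$. For $s>s_0$, use $\Lambda_m(s)/s\ge\Lambda_m(s_0)/s_0$. ∎

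### A.2 Proof of Theorem 1

**Step 1: An ideal run.** For each $k\le C\log n$, consider the run of lag $k$ that receives the true first $k$ symbols of all nodes and selects from all of $[n]$. Its sets $\mathcal C_{k,l}$ and $U_{k,p}$ decrease in $k$, because the weights do. Restricting the selection to $\mathcal U_{k-1}$ therefore changes none of them. If all ideal runs are correct, they coincide with Algorithm 1 by induction. We analyse the ideal runs.

**Step 2: The denominators.** Fix $k$, an integral step, and a node $i$ at which the step is performed. Condition on the first $k-1$ symbols of all histories. They determine the source set $U$, and by construction $\sum_{j\in U}w_{k-1,l}(i,j)\ge D$.

The events $\{j\in\mathcal N\}$, $j\in U\setminus\{i\}$, are conditionally independent. Each has probability at least $P_{\min}/J$, where $J$ is the number of marks. Since $w_{k,l}\ge\underline\rho^2w_{k-1,l}$, Chernoff's bound shows that the denominator $d$ of (2) is at least $c_0D$, except with probability $e^{-c_0D}$.

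**Step 3: The numerators.** Write $R_j=R_{k,l}(x^i,x^j)$ and $w_j=\alpha R_j^2$. By (1), the difference between (2) and $T_{l,b}f(\xi^i)$ is $(I)+(II)+(III)$, where
$$\begin{aligned}(I)&=d^{-1}\sum_{j\in\mathcal N}R_j\{\mathbf A^0_{ijl}-\alpha F_l(x^i,x^j)\}\hat f(j),\\(II)&=d^{-1}\sum_{j\in\mathcal N}w_j\{F_l(\xi^i,\xi^j)f(\xi^j)-T_{l,b}f(\xi^i)\},\\(III)&=d^{-1}\sum_{j\in\mathcal N}w_jF_l(\xi^i,\xi^j)\{\hat f(j)-f(\xi^j)\}.\end{aligned}$$
Fix $\epsilon\in(0,1)$.

For $(I)$, condition on all histories, all marks, and the edges used by earlier steps at this lag. These determine the $\hat f(j)$. The edges in $(I)$ carry a different mark, so they remain independent. If $\max_j|\hat f(j)|\le\|f\|_\infty+1$, the summands are bounded and have total variance at most $Cd$. Bernstein's inequality bounds the conditional probability of $|(I)|>\epsilon$ by $2e^{-c_0\epsilon^2d}$.

For $(II)$, condition on the first $k$ symbols of all histories, the marks, and $\xi^i$. The tails $\xi^j$, $j\in\mathcal N$, are independent with law $\mu_b$, so the summands are independent and centred. Since $\sum_jw_j^2\le d$, Hoeffding's inequality gives the same bound.

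Finally, $|(III)|\le\max_{j\in U}|\hat f(j)-f(\xi^j)|$.

**Step 4: Correctness.** The library is finite, and polynomials are Lipschitz on bounded sets. Hence there is a constant $C_2$ with the following property whenever $C_2\epsilon<1/4$. As long as all terms $(I)$ and $(II)$ so far are at most $\epsilon$ in absolute value, every computed value is within $C_2\epsilon$ of its target. Each output is then within less than $1/2$ of the corresponding indicator, so every assigned word is correct.

Fix such an $\epsilon$, and bound the probability of a first failure by Steps 2 and 3. A union bound over the $O(n\log n)$ choices of lag, step and node proves the first assertion.

**Step 5: The lag reached.** Suppose that the ideal run has $\hat\tau_i<\tau_i-h$, and put $k=\tau_i-h\ge1$. Then $i\notin\mathcal U_k$ and $Nq_{k+h-1}(x^i)>1$. Thus some layer satisfies
$$Nq_{k-1,l}(x^i)>H:=\bar\rho^{-2h}/L\qquad\text{and}\qquad i\notin\mathcal C_{k,l}.\tag{8}$$
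Now fix deterministic $k$ and $l$, and let $\Delta_i=\sum_jw_{k-1,l}(i,j)$. Given a history $x^i$ satisfying the first condition in (8), $\Delta_i$ has mean at least $H/2$. It is therefore below $H/4$ with probability at most $e^{-H/16}\le16/H$.

By Lemma 9 and exchangeability, $\mathbb E[\Delta_i1\{i\notin\mathcal C_{k,l}\}]\le2D$. Markov's inequality now bounds the probability of (8) by $(16+8D)/H$. Summing over $l$ and $k\le C\log n$ completes the proof. ∎

### A.3 Proof of Proposition 2

Given $(\mathbf A^0,z^0)$, the record at positive times is independent of the histories. It therefore amounts to external randomization.

Let $G=\{\tau_i\le k-2h\}$ and $m=k-h$. We may assume that $G$ is nonempty, so that $m\ge1$. Condition on the other histories and on the first $m$ symbols of $x^i$. These determine $G$ and $d_m(i)$.

Replace $\mathbf A^0$ by a snapshot generated with an arbitrary fixed tail in place of $S^mx^i$. By Lemma 10, the conditional success probability changes by at most $Cd_m(i)^{1/2}$. The new data are conditionally independent of $x^i_k$, whose law is $P^{h+1}(x^i_{m-1},\cdot)$. Their success probability is therefore at most $\pi_{\max}+(1-P_{\min})^{h+1}$.

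On $G$ we have $\mathbb E\{d_m(i)\mid x^i\}\le Nq_m(x^i)\le\bar\rho^{2h}$. Thus $\mathbb E[1_Gd_m(i)^{1/2}]\le\bar\rho^h$, and averaging proves the claim. ∎

### A.4 Proof of Theorem 3

Take $h=\lceil C\log\log n\rceil$ with $C$ large. Proposition 2 gives
$$\mathrm{Err}_n(k)\ge(1-\pi_{\max})\mathbb P(\tau_1\le k-2h)-o(1).$$

Let $a^*$ be a mode of $\pi$. By Theorem 1, the error of the algorithm is at most $\mathbb P(\tau_1<k+h,\ x_k^1\neq a^*)+o(1)$. The event $\{\tau_1\le k-h\}$ depends only on the first $k-h$ symbols. Given these, the law of $x^1_k$ is within $o(1)$ of $\pi$. The error is therefore at most
$$(1-\pi_{\max})\mathbb P(\tau_1\le k-h)+\mathbb P(k-h<\tau_1<k+h)+o(1).$$

For any integer $k'\ge0$, we have $\{\tau_1\le k'\}=\{\log q_{k'}(x^1)\le-\log N\}$. Also $\log q_{k'}=\max_l\log q_{k',l}+O(1)$. Let $k'=k+O(h)$.

In part 1, the first limit in (4) shows that this event has probability tending to $0$ if $c<1/\gamma$, and to $1$ if $c>1/\gamma$. In part 2, the unique best layer attains the maximum w.h.p. Since $h=o(\sqrt{\log N})$, the probability is
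$$\Phi\Big(\frac{\gamma k'-\log N}{\sigma\sqrt{k'}}\Big)+o(1)\to\Phi(u).$$
In each case the two bounds have the same limit. ∎

### A.5 Proof of Theorem 4

**Step 1: Achievability.** Let $c<c_{\rm ex}$. Choose $s,\epsilon>0$ with $c\Lambda(s)<(\beta-\epsilon)s-1$. Markov's inequality gives
$$\mathbb P\{Nq_k(x^i)\le n^\epsilon\}\le n^{-(\beta-\epsilon)s+c\Lambda(s)+o(1)}=o(1/n).$$
By Chernoff's bound, w.h.p. every node therefore has $d_{k-1}(i)\ge n^\epsilon/4$.

In the ideal run, put $V_p=[n]\setminus U_{k,p}$. Summed over layers, a node in $V_{p+1}$ has weight less than $LD$ to $U_{k,p}$. It therefore has weight at least $n^\epsilon/8$ to $V_p$. Since $V_p$ is disjoint from every core, Lemma 9 gives
$$|V_{p+1}|\,n^\epsilon/8\le2LD|V_p|.$$
Thus $|V_p|\le n^{1-p\epsilon/2}$ for large $n$, and $\mathcal U_k=[n]$ if $r>2/\epsilon$. Theorem 1 proves part 1.

**Step 2: Poorly remembered histories are numerous.** Let $c>c_{\rm ex}$, and put $\epsilon=\min\{1/2,(c-c_{\rm ex})\gamma/2\}$. For all $s\ge0$ we have $c_{\rm ex}\Lambda(s)\ge\beta s-1$ and $\Lambda(s)\ge\gamma s$. Hence
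$$c\Lambda(s)\ge(1-\epsilon)(\beta s-1)+(c-c_{\rm ex})\gamma s\ge\beta s-1+\epsilon(1+s).$$
Let $Y=-\log\{C_1q_m(x)\}$ with $x\sim\mu$. By Lemma 11(b), we can fix $m$ so large that
$$\log\mathbb Ee^{sY}-\log C_1\ge\frac mc\Big\{\beta s-1+\frac\epsilon2(1+s)\Big\}\qquad\text{for all }s\ge0.\tag{9}$$

Split a history into $\ell=\lfloor k/m\rfloor$ blocks of length $m$. Their joint law is at least $C_1^{-\ell}$ times the product of their marginals. By (7), for independent copies $Y_1,\dots,Y_\ell$ of $Y$,
$$p_n:=\mathbb P\{Nq_k(x)\le n^{-\epsilon/4}\}\ge C_1^{-\ell}\,\mathbb P\Big\{\sum_{j\le\ell}Y_j\ge(\beta+\epsilon/4)\log n\Big\}.$$
Cramér's theorem (Dembo and Zeitouni, 1998, Theorem 2.2.3) gives, for bounded $Y$ and $y'<y$,
$$\liminf_{\ell\to\infty}\frac1\ell\log\mathbb P\Big\{\sum_{j\le\ell}Y_j>\ell y'\Big\}\ge-\sup_{s\ge0}\{sy-\log\mathbb Ee^{sY}\}.$$
Take $y=(\beta+\epsilon/2)m/c$. By (9), the supremum is at most $(1-\epsilon/2)m/c-\log C_1$. Since $\ell^{-1}\log n\to m/c$, we obtain $p_n\ge n^{-1+\epsilon/2-o(1)}$.

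**Step 3: Impossibility.** Since $np_n\to\infty$, w.h.p. at least $np_n/2$ nodes satisfy $Nq_k(x^i)\le n^{-\epsilon/4}$. By Markov's inequality, the expected number of these with $d_k(i)>n^{-\epsilon/8}$ is at most $np_nn^{-\epsilon/8}$. For any fixed integer $v$, there is therefore w.h.p. a set $V$ of $v$ nodes with $d_k(i)\le n^{-\epsilon/8}$. Choose $V$ as a function of the first $k$ symbols of the histories.

Reveal these symbols and all histories outside $V$. The labels $x_k^i$, $i\in V$, are then independent with laws $P(x^i_{k-1},\cdot)$. Replacing the snapshot as in Appendix A.3 shows that any estimator recovers all of them with probability at most
$$(\max_{a,b}P_{ab})^v+C(vn^{-\epsilon/8})^{1/2}.$$
Let $n\to\infty$ and then $v\to\infty$. ∎

## B Technical details for results in Section 3

### B.1 Proof of Proposition 5

Each layer satisfies Assumption 1(i) if its two persistence values differ, and Assumption 1(ii) otherwise. The model is invariant under relabelling. It therefore suffices to recover the partition $z^0$ w.h.p. We use one layer, with adjacency matrix $A$ and kernel $F$.

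**Step 1: Uniform estimation of the kernel.** We use the neighbourhood smoothing idea of Zhang, Levina and Zhu (2017). Put
$$G(x,y)=\int F(x,v)F(v,y)\mu(dv),\qquad\varrho(x,x')=\|G(x,\cdot)-G(x',\cdot)\|_\infty.$$
If $\varrho(x,x')=0$, then $\|F(x,\cdot)-F(x',\cdot)\|_2^2=G(x,x)-2G(x,x')+G(x',x')=0$. By compactness, for each $\zeta>0$ there is $\epsilon>0$ such that $\varrho(x,x')\le2\epsilon$ implies $\|F(x,\cdot)-F(x',\cdot)\|_\infty\le\zeta$.

By Hoeffding's inequality, $(A^2)_{ij}/n=G(x^i,x^j)+o(1)$ uniformly over $i\ne j$, w.h.p. Every cylinder of a given length also contains a positive fraction of the nodes, w.h.p. Hence
$$\hat\varrho(i,i')=n^{-1}\max_{j\ne i,i'}|(A^2)_{ij}-(A^2)_{i'j}|$$
estimates $\varrho(x^i,x^{i'})$ uniformly consistently. The sets $B_i=\{i':\hat\varrho(i,i')\le\epsilon\}$ therefore have size at least $c_0n$, and contain only nodes with $\varrho(x^i,x^{i'})\le2\epsilon$.

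By Hoeffding's inequality and a union bound over $4^n$ pairs of sets, w.h.p. the sum of $A_{ij}-F(x^i,x^j)$ over any rectangle is $O(n^{3/2})$. The average of $A$ over $B_i\times B_j$ is thus within $2\zeta+o(1)$ of $F(x^i,x^j)$, simultaneously for all $i,j$.

**Step 2: Connected components.** Let $\lambda_{\rm in}\ne\lambda_{\rm out}$ be the two values of $W/(W+M)$. Since $\sum_k\{1-\rho(x_k,y_k)\}R_k(x,y)=1$,
$$\delta(x,y):=\frac{F(x,y)-\lambda_{\rm in}}{\lambda_{\rm out}-\lambda_{\rm in}}=(1-\rho_{\rm out})\sum_{k:\,x_k\ne y_k}R_k(x,y).$$
If $x_0\ne y_0$, then $\delta\ge1-\rho_{\rm out}$. If $x_0=y_0$ and the first $m$ symbols differ in at most one place, then $\delta\le(1-\rho_{\rm out})\rho_{\rm in}+\bar\rho^m$. Fix $m$ so that the second bound is strictly below the first.

Take $\zeta$ small, and join two nodes when their estimated $\delta$ is below the midpoint of these bounds. No edge joins different present communities. Each present community is connected, because all cylinders of length $m$ are occupied and symbols can be changed one at a time. ∎

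### B.2 Proof of Proposition 6

**Step 1: The partitions at times 1 and 2.** For distinct $i,i',j,j'$, a layer $l$ and $v\in\{0,1\}$, consider
$$\frac1n\sum_{u\notin\{i,i',j,j'\}}1\{\mathbf A^0_{iul}=\mathbf A^0_{i'ul}=\mathbf A^0_{jul}=\mathbf A^0_{j'ul}=v\}(\mathbf A^1_{iul}-\mathbf A^1_{i'ul})(\mathbf A^1_{jul}-\mathbf A^1_{j'ul}).$$
Given all memberships, the summands are independent. By Hoeffding's inequality, w.h.p. all these statistics are within $n^{-1/4}$ of their conditional means.

Put $B=W_l$ if $v=0$, and $B=M_l$ if $v=1$. The mean of summand $u$ is a factor of at least $c_0$ times
$$\{B(z_i^1,z_u^1)-B(z_{i'}^1,z_u^1)\}\{B(z_j^1,z_u^1)-B(z_{j'}^1,z_u^1)\}.$$
If $z_i^1=z_{i'}^1$, all the means vanish. Otherwise, Assumption 1 implies that the corresponding rows of $W_l$ or of $M_l$ differ. Choosing $z_j^1=z_i^1$ and $z_{j'}^1=z_{i'}^1$ then gives a statistic with mean at least $c_0$.

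Comparing the maximum over $j,j',l,v$ with $n^{-1/4}$ therefore recovers the partition at time 1. The same procedure recovers the partition at time 2. Since $P_{aa}>1/2$, majority overlap matches their labels correctly w.h.p. A union bound over the $K!$ relabellings lets us ignore the remaining global permutation.

**Step 2: Parameters and library.** Backward transition frequencies estimate $P$ consistently, and the most frequent label is a mode of $\pi$ w.h.p. Blockwise formation and dissolution frequencies each use at least $c_0n^2$ conditionally independent trials. After rounding to multiples of $1/n$, they are w.h.p. within $2n^{-1}\log n$ of $W_l$ and $M_l$. They then belong to a deterministic set of polylogarithmically many candidates.

Enumerate all candidate libraries with $r$ rounds and rational coefficients. The supremum error of a fixed library is continuous in the parameters. Truncating histories evaluates it to within $1/32$, at a cost that is bounded near the true parameters. Select the first library whose evaluated error, under the estimated parameters, is at most $1/8$. Abandon the search after $n$ operations.

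By Lemma 8, some candidate has true error below $1/16$. Hence w.h.p. the selected library belongs to a fixed finite set and has true error at most $1/4$.

**Step 3: Stability.** Run Algorithm 1 with time 1 as the origin. This shifts every lag by one, which does not affect Theorems 3 and 4. Fix one of these libraries and one candidate $(W',M')$, and use primes for quantities computed from it. Geometric decay gives
$$\sup_k\big(\|R'_{k,l}-R_{k,l}\|_\infty+\|F'_{k,l}-F_{k,l}\|_\infty\big)\le Cn^{-1}\log n.$$
Therefore
$$F_l(x^i,x^j)-F'_{k,l}(x^i,x^j)=R'_{k,l}(x^i,x^j)F_l(\xi^i,\xi^j)+O(n^{-1}\log n).$$
Steps 1–4 of Appendix A.2 apply with the primed weights and one extra error term. By the Cauchy–Schwarz inequality, this term is at most
$$C\frac{\log n}{nd}\sum_{j\in\mathcal N}R'_j\le\frac{C\log n}{\sqrt{nd}}=o(1).$$
The failure probability remains at most $e^{-c_0\log^2n}$. A union bound over candidates and libraries therefore covers the data-dependent choice.

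Finally, $w'_{k,l}\ge w_{k,l}/2$ for all $k\le C\log n$. The selected sets thus contain those formed from the true weights with threshold $2D$. Step 5 of Appendix A.2 and Step 1 of Appendix A.5 hold with this threshold, with only the constants changed. ∎
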